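# Sharp Convergence Conditions For A Double Inertial Extragradient Algorithm For Non-Lipschitz Generalized Mixed Equilibrium And Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bnouhachem's self-adaptive algorithm for a common solution of a generalized mixed equilibrium problem and the fixed point problem of a nonexpansive mapping $M$. Its strong convergence has been asserted for all monotone uniformly continuous operators, but the proof needs step sizes bounded away from zero. We allow the step sizes to vanish.

For such operators that are also $\frac12$-Hölder on bounded sets, we prove strong convergence under an explicit condition on the viscosity parameters $\delta_n$ and the step increments $\tau_n$. Here we assume either a compactness property, automatic in finite dimension, or that $M=I$ and $\delta_n$ is nonincreasing. For $\delta_n\asymp n^{-a}$ and $\tau_n\asymp n^{-b}$ the condition reads $2b<3a$. When $1/\delta_n$ has bounded increments, it is also necessary for convergence on all finite-dimensional problems of this class with all admissible weights. For every exponent below $\frac12$ and all $\delta_n,\tau_n$, the algorithm fails on a planar problem with suitable admissible weights.

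Two safeguards, which cost no extra evaluations, restore strong convergence in every Hilbert space for monotone operators that are uniformly continuous on bounded sets. The convergence theorems also relax 2-monotonicity of the bifunction to angle-boundedness, with a correspondingly smaller step constant.

**Key words.** Generalized mixed equilibrium problem; fixed point problem; strong convergence; self-adaptive step size; Hölder continuity.

**AMS Subject Classification:** 47H05, 47H09, 47J20, 47J25.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given real bifunctions $T,\psi$ and an operator $G:H\to H$, the generalized mixed equilibrium problem asks for $x\in C$ with
$$T(x,y)+\psi(y,x)-\psi(x,x)+\langle Gx,y-x\rangle\ge0\qquad\forall y\in C.\tag{1.1}$$
Its solutions form the set $GMEP(T,\psi,G)$. The case $\psi=0$, $G=0$ is the equilibrium problem of Blum and Oettli [3]. Given also a nonexpansive mapping $M$ with fixed point set $F(M)$, we seek a point of
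$$\Omega=F(M)\cap GMEP(T,\psi,G).\tag{1.2}$$

For Lipschitz $G$, Farid [7] and Husain and Asad [8] treated problems of this kind with variants of the subgradient extragradient method [6]. Bnouhachem [4] combined that method with two inertial extrapolations, a viscosity term [12] of weight $\delta_n$, and a step rule of Liu–Yang type [10] with summable increments $\tau_n$. Theorem 4.1 of [4] asserts strong convergence when $G$ is monotone and uniformly continuous, $\|G(\cdot)\|$ is weakly sequentially lower semicontinuous on $C$, $T$ is 2-monotone and $\psi$ is generalized skew-symmetric.

That proof relies on [4, Lemma 3.1], according to which the step sizes have a positive limit. This is true for Lipschitz operators. We show that both the lemma and the theorem can fail under uniform continuity. A single iteration can make the step extremely small, and the viscosity term may then pull the iterates away from $\Omega$ before the step recovers.

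Other methods avoid global Lipschitz continuity by a line search [9, 16], by averaging the iterates [1], or by assuming local Lipschitz continuity [11, 13]. See [18] for recent work and references on Hölder operators. To our knowledge, none of these analyses covers the step rule of [4] together with a viscosity term when the steps vanish. Our results are as follows.

1. The algorithm of [4], with its step rule unchanged, converges strongly for monotone uniformly continuous operators that are $\frac12$-Hölder on bounded sets, under condition (e) of Section 3. We require either a compactness property, or $M=I$ and nonincreasing $\delta_n$ (Theorem 4.1).
2. With two safeguards, it converges strongly in every Hilbert space, for every nonexpansive $M$ and every monotone $G$ that is uniformly continuous on bounded sets. Condition (e) is then unnecessary (Theorem 4.2).
3. In the first result, the exponent $\frac12$ cannot be lowered for any choice of $\delta_n,\tau_n$. Condition (e) cannot be weakened in finite dimension when $1/\delta_n$ has bounded increments (Theorem 4.3).

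Neither convergence theorem uses weak lower semicontinuity of $\|G(\cdot)\|$. Both replace 2-monotonicity by a bifunction form of the angle-boundedness of Brézis and Browder [5]. The operator form of 2-monotonicity, called 3-cyclic monotonicity, is also assumed in recent analyses of extragradient methods with two resolvents [15].

## 2 Preliminaries

The second resolvent in [4] evaluates the bifunctions outside $C$. We therefore let $T,\psi$ be defined on $K\times K$, where $K\supset C$ is closed and convex. The choice $K=C$ is allowed. Put
$$\Phi(x,y)=T(x,y)+\psi(y,x)-\psi(x,x).$$

**Assumption 2.1.** For all $x,y,z\in K$:

- $(A_1)$ $\Phi(x,x)=0$;
- $(A_2)$ $\Phi(x,y)+\Phi(y,x)\le0$;
- $(A_3)$ $\limsup_{t\downarrow0}\Phi(tz+(1-t)x,y)\le\Phi(x,y)$;
- $(A_4)$ $\Phi(x,\cdot)$ is convex and lower semicontinuous.

These properties follow from [4, Assumption 2.1].

**Lemma 2.1** ([14]). *Define $Bx=\{v:\Phi(x,y)\ge\langle v,y-x\rangle\ \forall y\in C\}$ for $x\in C$, and $Bx=\emptyset$ otherwise. Then $B$ is maximal monotone. For $r>0$, the nonexpansive mapping $S_r=(I+rB)^{-1}$ sends $x$ to the unique $z\in C$ such that*
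$$\langle x-z,y-z\rangle\le r\Phi(z,y)\qquad\forall y\in C.$$

**Lemma 2.2** (see [2]). *A continuous monotone operator on $H$ is maximal monotone, and so is its sum with a maximal monotone operator. If $V$ is maximal monotone, then $V^{-1}(0)$ is closed and convex. Moreover, $v_n\in Vz_n$, $v_n\to0$ and $z_n\rightharpoonup z$ imply $0\in Vz$.*

We apply this lemma to $I-M$ and to $V:=B+G$. The zeros of $V$ are the solutions of (1.1).

**Lemma 2.3** ([17]). *Let $X_n,e_n\ge0$ and $\gamma_n\in[0,1]$ satisfy $X_{n+1}\le(1-\gamma_n)X_n+\gamma_n\vartheta_n+e_n$. If $\sum\gamma_n=\infty$, $\limsup\vartheta_n\le0$ and $\sum e_n<\infty$, then $X_n\to0$.*

Two further facts follow by subdividing segments. An operator that is uniformly continuous on bounded sets is bounded on bounded sets. If $G$ is uniformly continuous on $H$, then for some $L_0$,
$$\|Gx-Gy\|\le L_0\|x-y\|+1\qquad\forall x,y\in H.\tag{2.1}$$

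## 3 Main result

Let $h:H\to H$ be a contraction with constant $k\in[0,1)$, and let $M,A,D:H\to H$ be nonexpansive. The parameter sequences are nonnegative and satisfy the conditions of [4]:

- (a) $\delta_n+\beta_n+\lambda_n=1$ and $\liminf\beta_n\lambda_n>0$;
- (b) $\epsilon_n/\delta_n\to0$ and $\xi_n/\delta_n\to0$;
- (c) $\delta_n\in(0,1)$, $\delta_n\to0$ and $\sum\delta_n=\infty$;
- (d) $\sum\tau_n<\infty$ and $\rho_n\to0$.

Our standing hypotheses on the problem are the following.

- (C1) Assumption 2.1 holds.
- (C2) $G$ is monotone and uniformly continuous on bounded sets.
- (C3) $\Phi$ is angle-bounded: for some $\sigma\ge0$ and all $x,y,z\in K$,
$$\Phi(x,y)+\Phi(y,z)+\Phi(z,x)\le-\sigma\big(\Phi(x,y)+\Phi(y,x)\big).$$
- (C4) $\Omega\ne\emptyset$.

Let $\tilde t$ be the unique fixed point of $P_\Omega\circ h$.

The hypotheses of [4] give (C3) with $\sigma=0$. Condition (C3) also holds for $\Phi(x,y)=\langle Ux,y-x\rangle$ with $U$ strongly monotone and Lipschitz. This includes planar rotations through angles in $(\pi/3,\pi/2)$, which are not 2-monotone.

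**Algorithm 3.1.**

**Step 0.** Fix $0<\chi<1/(1+\sigma)$, $r_1>0$, $\theta,\varpi>0$ and $t_0,t_1\in H$.

**Step 1.** Put $\theta_n=\min\{\theta,\epsilon_n/\|t_n-t_{n-1}\|\}$ and $\varpi_n=\min\{\varpi,\xi_n/\|t_n-t_{n-1}\|\}$. The quotients are read as $+\infty$ if $t_n=t_{n-1}$.

**Step 2.** Put
$$c_n=t_n+\theta_n(At_n-At_{n-1}),\quad d_n=t_n+\varpi_n(Dt_n-Dt_{n-1}),\quad z_n=S_{r_n}(c_n-r_nGc_n).$$

**Step 3.** Let $Q_n=\{x\in K:\langle c_n-r_nGc_n-z_n,x-z_n\rangle\le r_n\Phi(z_n,x)\}$. Take $u_n\in Q_n$ such that
$$\langle c_n-r_nGz_n-u_n,x-u_n\rangle\le r_n\Phi(u_n,x)\qquad\forall x\in C.\tag{3.1}$$

**Step 4.** With $\bar u_n=u_n$, put
$$t_{n+1}=\delta_nh(d_n)+\beta_n\bar u_n+\lambda_nM\bar u_n.$$
Let $a_n=(\|c_n-z_n\|^2+\|u_n-z_n\|^2)^{1/2}$ and $p_n=\langle Gc_n-Gz_n,u_n-z_n\rangle$, and set
$$r_{n+1}=\begin{cases}\min\Big\{\dfrac{(\chi+\rho_n)a_n^2}{2p_n},\,r_n+\tau_n\Big\},&p_n>0,\\[2mm] r_n+\tau_n,&\text{otherwise.}\end{cases}\tag{3.2}$$

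**Remark 3.1.** This is the algorithm of [4] without its stopping test. Since $C\subset Q_n$, Step 3 admits the resolvent over $Q_n$ used in [4] whenever that resolvent exists. It always admits $u_n=S_{r_n}(c_n-r_nGz_n)$. The formula for $\varpi_n$ is printed in [4] with a maximum, but the proof there uses the minimum. Neither the stopping test nor this misprint affects our counterexamples.

Fix $\chi'\in(\chi,1/(1+\sigma))$ and let
$$\mathcal E=\{n:2r_np_n>\chi'a_n^2\}.$$
These are the iterations at which the step proves too long. The second algorithm discards such trials, as trust-region methods do.

**Algorithm 3.2.** Choose a positive nonincreasing sequence $\varphi_n\to0$ with $\varphi_1\le r_1$ and $\delta_n/\varphi_n^2\to0$, for example $\varphi_n=r_1\sup_{i\ge n}\delta_i^{1/3}$. Run Algorithm 3.1 with two changes in Step 4:

- use $\bar u_n=c_n$ when $n\in\mathcal E$;
- let $r_{n+1}$ be the maximum of $\varphi_{n+1}$ and the value in (3.2).

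For Algorithm 3.1 we need to measure how much viscosity can accumulate while a small step recovers. For $\Lambda>0$ put
$$\Gamma_n(\Lambda)=\sup\Big\{\sum_{i=n}^m\delta_i:\ m\ge n,\ \sum_{i=n}^m\Big(\sum_{l=n}^{i-1}\tau_l\Big)^2\le\Lambda\Big\}.$$
Note that $\Gamma_n(\Lambda)\ge\delta_n$. The following condition is assumed only where stated:

- (e) $\Gamma_n(\Lambda)\to0$ for every $\Lambda>0$.

**Remark 3.2.** Let $\delta_n\asymp n^{-a}$ and $\tau_n\asymp n^{-b}$ with $0<a\le1<b$. For $1\le m-n\le n$, the two sums defining $\Gamma_n$ have orders $(m-n)n^{-a}$ and $(m-n)^3n^{-2b}$. Hence (e) holds exactly when $2b<3a$. The exponents $a=1$, $b=1.1$ used in the experiments of [4] satisfy it.

We write
$$b_n=\|Gc_n-Gz_n\|,\qquad v_n=\frac{c_n-z_n}{r_n}+Gz_n-Gc_n\in Vz_n,\qquad\bar r=r_1+\sum_n\tau_n.$$
The first lemma extends [4, Lemma 3.2].

**Lemma 3.1.** *We have $\|u_n-z_n\|\le r_nb_n$ and $0\le p_n\le r_nb_n^2$. If $g\in Vq$, then*
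$$\|u_n-q\|^2\le\|c_n-q\|^2-a_n^2+2(1+\sigma)r_np_n-2r_n\langle g,z_n-q\rangle.\tag{3.3}$$

*Proof.* Omit the index $n$. Adding the inequality expressing $u\in Q_n$ to (3.1) with $x=z$ gives
$$0\le-r\big(\Phi(z,u)+\Phi(u,z)\big)\le rp-\|u-z\|^2.\tag{3.4}$$
Since $p\le b\|u-z\|$, the first assertions follow. Next,
$$\begin{aligned}\langle u-c,u-q\rangle&\le r\Phi(u,q)+r\langle Gz,q-u\rangle,\\ \langle c-z,u-z\rangle&\le r\Phi(z,u)+r\langle Gc,u-z\rangle,\\ r\langle g,z-q\rangle&\le r\Phi(q,z)+r\langle Gz,z-q\rangle.\end{aligned}$$
The first line is (3.1) and the second is $u\in Q_n$. The third uses $g-Gq\in Bq$ and the monotonicity of $G$. The first two left sides add up to $\frac12(\|u-q\|^2-\|c-q\|^2+a^2)$. By (C3) and (3.4), the three right sides add up to at most $(1+\sigma)rp$. □

**Lemma 3.2.** *In both algorithms, $0<r_n\le\bar r$ and $r_\infty=\lim r_n\ge0$ exists. For $n\in\mathcal E$,*
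$$\chi'\|c_n-z_n\|\le r_nb_n.\tag{3.5}$$
*If $\mathcal E$ is infinite, then $r_\infty=0$. In Algorithm 3.1, $\sum_{n\in\mathcal E}r_n<\infty$.*

*Proof.* We have $0<r_{n+1}\le r_n+\tau_n$. Hence $r_n\le\bar r$ and $\sum|r_{n+1}-r_n|<\infty$. For $n\in\mathcal E$,
$$2\chi'\|c_n-z_n\|\|u_n-z_n\|\le\chi'a_n^2<2r_nb_n\|u_n-z_n\|,$$
which gives (3.5).

Put $\omega=(\chi+\chi')/(2\chi')<1$. For large $n\in\mathcal E$, the value in (3.2) is at most $\omega r_n$. If $\mathcal E$ is infinite, it follows in both algorithms that $r_\infty\le\omega r_\infty$. In Algorithm 3.1 it also follows that $(1-\omega)r_n\le r_n-r_{n+1}$ for these $n$, which proves the last claim. □

In the rest of Sections 3 and 4, statements about Algorithm 3.1 assume that $G$ is uniformly continuous on all of $H$. Put
$$Y_n=\mathbf 1_{n\notin\mathcal E}\,a_n^2+\|\bar u_n-M\bar u_n\|^2,\qquad R_n=\frac{a_n}{r_n}+\|\bar u_n-M\bar u_n\|.$$

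**Lemma 3.3.** *The sequences $t_n,c_n,d_n,z_n,u_n$ are bounded, and $a_n/r_n\to0$ along $\mathcal E$. There are $\mu>0$ and summable $e_n\ge0$ such that, for large $n$ and $q\in\Omega$,*
$$\|t_{n+1}-q\|^2\le(1-(1-k)\delta_n)\|t_n-q\|^2-\mu Y_n+2\delta_n\langle h(q)-q,t_{n+1}-q\rangle+e_n+o(\delta_n).\tag{3.6}$$
*The last term is uniform for $q$ in bounded sets.*

*Proof.* For Algorithm 3.2 put $e_n=0$. For Algorithm 3.1 put $e_n=2(1+\sigma)r_n^2b_n^2\mathbf 1_{n\in\mathcal E}$. In the latter case, (2.1) and (3.5) give $b_n\le L_0r_nb_n/\chi'+1$ on $\mathcal E$. Thus $b_n\le2$ for large $n\in\mathcal E$, and $\sum\sqrt{e_n}<\infty$ by Lemma 3.2.

With $\mu_0=1-(1+\sigma)\chi'>0$, Lemma 3.1 gives in both cases
$$\|\bar u_n-q\|^2\le\|c_n-q\|^2-\mu_0\mathbf 1_{n\notin\mathcal E}\,a_n^2+e_n\qquad(q\in\Omega).\tag{3.7}$$
Fix $q\in\Omega$. Since $\|c_n-t_n\|\le\epsilon_n$ and $\|d_n-t_n\|\le\xi_n$, there is a constant $N$ with
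$$\|t_{n+1}-q\|\le(1-(1-k)\delta_n)\|t_n-q\|+(1-k)\delta_nN+\sqrt{e_n}\le\max\{\|t_n-q\|,N\}+\sqrt{e_n}.$$
So $t_n,c_n,d_n$ are bounded. From $q=S_{r_n}(q-r_nGq)$ we get $\|z_n-q\|\le\|c_n-q\|+\bar r\|Gc_n-Gq\|$. Hence $z_n$, $b_n$ and $u_n$ are bounded.

If $\mathcal E$ is infinite, then $r_n\to0$, and (3.5) gives $c_n-z_n\to0$ along $\mathcal E$. By (C2), $a_n/r_n\le(1+1/\chi')b_n\to0$ along $\mathcal E$.

Finally, the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle$ and the identity for the squared norm of a convex combination give
$$\begin{aligned}\|t_{n+1}-q\|^2\le{}&k\delta_n\|d_n-q\|^2+(1-\delta_n)\|\bar u_n-q\|^2-\beta_n\lambda_n\|\bar u_n-M\bar u_n\|^2\\&+2\delta_n\langle h(q)-q,t_{n+1}-q\rangle.\end{aligned}$$
Now (3.6) follows from (3.7), (a) and (b). □

**Lemma 3.4.**

*(i) Suppose that $R_n\to0$ along a subsequence. Along it, $t_n-z_n$, $t_{n+1}-z_n$, $z_n-Mz_n$ and $v_n$ tend to $0$, and all weak cluster points of $z_n$ lie in $\Omega$.*

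*(ii) Let $c>0$. For all large $n$ with $R_n\ge2c$, we have $Y_n\ge c^2\min\{1,r_n^2\}$.*

*Proof.* (i) Along the subsequence $a_n\to0$, so $b_n\to0$ and $\|v_n\|\le a_n/r_n+b_n\to0$. The other limits follow from $\|c_n-z_n\|\le a_n$, $\|\bar u_n-z_n\|\le a_n$ and Step 4. Lemma 2.2 identifies the cluster points.

(ii) Either $\|\bar u_n-M\bar u_n\|\ge c$ or $a_n\ge cr_n$. For large $n$, the second alternative implies $n\notin\mathcal E$ by Lemma 3.3. □

## 4 Convergence Analysis

Write $X_n=\|t_n-\tilde t\|^2$ and $w=h(\tilde t)-\tilde t$. Then $\langle w,q-\tilde t\rangle\le0$ for all $q\in\Omega$.

**Lemma 4.1.** *In either algorithm, if $\delta_n/r_n^2\to0$, then $t_n\to\tilde t$.*

*Proof.* Put $\vartheta_n=2\langle w,t_{n+1}-\tilde t\rangle-\mu Y_n/\delta_n$, and suppose that $\vartheta_n\ge\varepsilon>0$ along a subsequence. Along it, $Y_n=O(\delta_n)=o(\min\{1,r_n^2\})$, so $R_n\to0$ by Lemma 3.4(ii). Lemma 3.4(i) then gives $\limsup\langle w,t_{n+1}-\tilde t\rangle\le0$ along this subsequence, a contradiction. Thus $\limsup\vartheta_n\le0$, and Lemma 2.3 applies to (3.6) with $q=\tilde t$. □

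If $G$ is $L$-Lipschitz, then $r_n\ge\min\{r_1,\chi/L\}$. Lemma 4.1 therefore contains the Lipschitz case of [4, Theorem 4.1]. The next theorem needs no lower bound on individual steps.

**Theorem 4.1.** *Assume (a)–(e) and (C1)–(C4). Let $G$ be uniformly continuous on $H$ and $\frac12$-Hölder on bounded sets. Suppose that one of the following holds.*

*(i) Every bounded sequence $x_n\in C$ with $x_n-Mx_n\to0$ and $\operatorname{dist}(0,Vx_n)\to0$ has a strongly convergent subsequence.*

*(ii) $M=I$ and $\delta_n$ is nonincreasing.*

*Then the sequence $t_n$ of Algorithm 3.1 converges strongly to $\tilde t$.*

Hypothesis (i) holds if $\dim H<\infty$, if $C$ is boundedly compact, or if $M$ is demicompact.

*Proof.* By Lemma 4.1 we may assume that $r_\infty=0$. We consider only large indices, so that $r_n\le1$. Let
$$\mathcal N=\{n:r_{n+1}<r_n+\tau_n\}.$$
Let $L$ be a $\frac12$-Hölder constant of $G$ on a ball containing the iterates. Lemma 3.1 gives $p_n\le r_nb_n^2\le L^2r_na_n$. For $n\in\mathcal N$, (3.2) gives $\chi a_n^2<2p_n(r_n+\tau_n)$. Consequently
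$$\frac{a_n}{r_n}\le\frac{2L^2}{\chi}(r_n+\tau_n)\longrightarrow0\qquad(n\in\mathcal N).\tag{4.1}$$

Call an integer interval $[n,m]$ *free* if none of $n,\dots,m-1$ belongs to $\mathcal N$. On a free interval, $r_i=r_n+\sum_{l=n}^{i-1}\tau_l$. Therefore
$$[n,m]\text{ free and }\sum_{i=n}^mr_i^2\le\Lambda\quad\Longrightarrow\quad\sum_{i=n}^m\delta_i\le\Gamma_n(\Lambda).\tag{4.2}$$

**Case (i).** Let $\Delta_n=\operatorname{dist}(t_n,\Omega)$. Taking $q=P_\Omega t_n$ in (3.6) gives a constant $N$ such that
$$\Delta_{n+1}^2\le\Delta_n^2-\mu Y_n+N\delta_n+e_n.\tag{4.3}$$
Fix $\varepsilon>0$. By (i) and Lemma 3.4(i), there is $c>0$ such that $R_n\ge2c$ for all large $n$ with $\Delta_n\ge\varepsilon$. For these $n$ we have $Y_n\ge c^2r_n^2$. If also $n\in\mathcal N$, then $Y_n\ge c^2$ by (4.1).

Consider an interval $[n,m]$, with $n$ large, on which $\Delta_i\ge\varepsilon$ and $\sum_{i=n}^m\delta_i\le2$. Summing (4.3) bounds $\sum_{i=n}^mY_i$ independently of the interval. So there is a fixed $\Lambda$ such that $\sum_{i=n}^mr_i^2\le\Lambda$ and $[n,m]$ contains at most $\Lambda$ elements of $\mathcal N$. The interval thus splits into at most $\Lambda+1$ free intervals. By (4.2) and (e),
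$$\sum_{i=n}^m\delta_i\le\eta_n:=(\Lambda+1)\sup_{j\ge n}\Gamma_j(\Lambda)\longrightarrow0.$$
Once $\eta_n<1$, the restriction $\sum\delta_i\le2$ is superfluous. Indeed, a longer interval would have an initial segment with sum in $(1,2]$.

Since $\sum\delta_i=\infty$, it follows that $\Delta_i<\varepsilon$ infinitely often. Given a large $m$ with $\Delta_m\ge\varepsilon$, let $n-1$ be the last earlier index with $\Delta_{n-1}<\varepsilon$. Then (4.3) gives
$$\Delta_m^2\le\varepsilon^2+N(\delta_{n-1}+\eta_n)+\sum_{i\ge n-1}e_i,$$
and $n\to\infty$ as $m\to\infty$. Hence $\limsup\Delta_m\le\varepsilon$ for every $\varepsilon$, that is, $\Delta_m\to0$. It follows that $\limsup\langle w,t_{m+1}-\tilde t\rangle\le0$, and Lemma 2.3 applied to (3.6) gives $X_m\to0$.

**Case (ii).** Now $\Omega=V^{-1}(0)$ and $t_{i+1}=u_i+O(\delta_i)$. For $g\in Vq$, (3.3) gives
$$\|t_{i+1}-q\|^2\le\|t_i-q\|^2-\mu_0Y_i-2r_i\langle g,z_i-q\rangle+N\delta_i+e_i,\tag{4.4}$$
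where $N$ is uniform for $q$ in bounded sets. Fix $\varepsilon>0$ and put
$$\ell_i=\langle w,z_i-\tilde t\rangle-\varepsilon,\qquad W(n,m)=\sum_{i=n}^mr_i.$$

*Claim.* There is $\Lambda$ such that $\sum_{i=n}^mr_i\ell_i\le0$ for every free interval with $n\ge\Lambda$ that satisfies $W(n,m)\ge\Lambda$ or $n-1\in\mathcal N$.

Suppose not. Take a violating interval $[n_j,m_j]$ for each $\Lambda=j$, and put $W_j=W(n_j,m_j)$. Along a subsequence, the averages $\bar z_j=W_j^{-1}\sum_{i=n_j}^{m_j}r_iz_i$ converge weakly to some $\bar z$ with $\langle w,\bar z-\tilde t\rangle\ge\varepsilon$. We reach a contradiction by showing that $\bar z\in\Omega$. After passing to a further subsequence, there are two possibilities.

Suppose first that $W_j\to\infty$. Split $[n_j,m_j]$ into at most $W_j+1$ free intervals, each with $W\le2$. By (4.2) and (e), $\sum_{i=n_j}^{m_j}\delta_i=o(W_j)$. Summing (4.4) and dividing by $W_j$ gives $\langle g,\bar z-q\rangle\le0$ whenever $g\in Vq$. By maximality, $0\in V\bar z$.

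Suppose next that $W_j$ is bounded and $n_j-1\in\mathcal N$. Then $\sum_{i=n_j}^{m_j}\delta_i\to0$ by (4.2). Put $q_j=z_{n_j-1}$ and $g_j=v_{n_j-1}$. By (4.1) and Lemma 3.4(i), $g_j\to0$ and $t_{n_j}-q_j\to0$. Summing (4.4) with $(q,g)=(q_j,g_j)$ shows that $\|t_i-q_j\|$ and $Y_i$ tend to $0$ uniformly on $[n_j,m_j]$. Since $a_i\to0$ along $\mathcal E$, the same holds for $a_i$, and hence for $\|z_i-q_j\|$. Thus $q_j\rightharpoonup\bar z$, and $\bar z\in\Omega$ by Lemma 2.2. This proves the claim.

We now pass from the weights $r_i$ to the weights $\delta_i$. On a free interval, $\delta_i/r_i$ is nonincreasing. If $n\ge\Lambda$ and $n-1\in\mathcal N$, the claim applies to every initial segment, and summation by parts gives $\sum_{i=n}^m\delta_i\ell_i\le0$.

On an arbitrary free interval with $n\ge\Lambda$, replace $\ell_i$ by $\min\{\ell_i,0\}$ at the indices with $W(n,i)<\Lambda$. All initial sums with weights $r_i$ then become nonpositive, so the modified sum with weights $\delta_i$ is nonpositive. By (4.2), the modification changes that sum by $O(\Gamma_n(\Lambda))$.

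Every interval consists of one free interval followed by free intervals that begin just after an element of $\mathcal N$. Therefore
$$\limsup_{n\to\infty}\ \sup_{m\ge n}\ \sum_{i=n}^m\delta_i\ell_i\le0.\tag{4.5}$$

Finally, $2\delta_i\langle w,t_{i+1}-z_i\rangle\le2\delta_i\|w\|(a_i+O(\delta_i))\le\mu Y_i+o(\delta_i)$. So (3.6) gives, for large $i$,
$$X_{i+1}\le(1-(1-k)\delta_i)X_i+2\delta_i\ell_i+3\varepsilon\delta_i+e_i.$$
Iterate this from $n$ to $m$, and write $\pi_i=\prod_{l=i+1}^m(1-(1-k)\delta_l)$:
$$X_{m+1}\le\pi_{n-1}X_n+2\sum_{i=n}^m\pi_i\delta_i\ell_i+\frac{3\varepsilon}{1-k}+\sum_{i\ge n}e_i.$$
The $\pi_i$ increase to $\pi_m=1$. Hence $\sum_{i=n}^m\pi_i\delta_i\ell_i$ is a convex combination of the sums $\sum_{i=j}^m\delta_i\ell_i$ with $n\le j\le m$. Letting $m\to\infty$ and then $n\to\infty$, we get $\limsup X_m\le3\varepsilon/(1-k)$ from (4.5). As $\varepsilon$ is arbitrary, $X_m\to0$. □

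**Theorem 4.2.** *Under (a)–(d) and (C1)–(C4), in any real Hilbert space, the sequence $t_n$ of Algorithm 3.2 converges strongly to $\tilde t$.*

*Proof.* We have $\delta_n/r_n^2\le\delta_n/\varphi_n^2\to0$, so Lemma 4.1 applies. □

**Remark 4.1.** Step 3 and (C3) enter the proofs only through Lemma 3.1. Suppose that Step 3 is replaced by Tseng's corrector [16], $u_n=c_n-r_nv_n=z_n+r_n(Gc_n-Gz_n)$. Then $r_np_n=\|u_n-z_n\|^2=r_n^2b_n^2$ and
$$\|u_n-q\|^2=\|c_n-q\|^2-a_n^2+2r_np_n-2r_n\langle v_n,z_n-q\rangle.$$
By monotonicity of $V$, Lemma 3.1 holds with $\sigma=0$. For this corrector, Theorems 4.1 and 4.2 therefore hold for every $\chi\in(0,1)$ without (C3).

The next theorem is proved in Section 5.

**Theorem 4.3.** *Fix any parameters satisfying (b)–(d), with $\chi\in(0,1)$ and $r_1>0$. In each case below there are data satisfying (C1)–(C4) with $\sigma=0$ and $\Omega=\{0\}$, starting points, and positive weights $\beta_n,\lambda_n$ satisfying (a), for which Algorithm 3.1 does not converge to $0$.*

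*(i) For any $\nu\in(0,\frac12)$, one can take $H=\mathbb R^2$ and $G$ globally $\nu$-Hölder.*

*(ii) If (e) fails and $\sup_n|1/\delta_{n+1}-1/\delta_n|<\infty$, one can take $H=\mathbb R^4$ and $G$ uniformly continuous and $\frac12$-Hölder on bounded sets.*

These data satisfy all hypotheses of [4, Theorem 4.1]. Together, Theorems 4.1 and 4.3(ii) show that (e) is the exact criterion for convergence on the finite-dimensional class of Theorem 4.1, when $1/\delta_n$ has bounded increments. We do not know whether Theorem 4.1 remains true when neither of its hypotheses (i), (ii) holds.

## 5 Examples

Throughout, $C=K=H$ and $A=D=0$. Thus $c_n=t_n$, $Q_n=H$ and $u_n=S_{r_n}(t_n-r_nGz_n)$.

The first two examples share a planar construction. Write $t=(s,y)$ and fix $\kappa>0$ and $\nu\in(0,1)$. Put $T=0$ and $\psi(t,t')=\kappa\max\{s,0\}$, and let
$$G(s,y)=(g(s),0),\qquad M=\begin{pmatrix}0.6&0.8\\0.8&-0.6\end{pmatrix},\qquad h\equiv(0,1).$$
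With $q_1,q_2,\dots$ an enumeration of the rationals in $(0,1)$, define
$$g(s)=-|s|^\nu\quad(s<0),\qquad g(s)=\kappa_1\sum_{l\ge1}2^{-l}q_l\big(q_l^\nu-(q_l-s)_+^\nu\big)\quad(s\ge0).$$
Here $\kappa_1\ge0$, $\kappa_1\bar r\le1$ and $2\kappa_1^2\le\chi\kappa^2$.

The function $g$ is nondecreasing and $\nu$-Hölder, and $0\le g(s)\le\kappa_1\min\{s,1\}$ for $s\ge0$. The solutions of (1.1) form the line $s=0$, and $M$ is the reflection fixing $(2,1)$. Hence $\Omega=\{0\}$.

Take $\lambda_n=(1-\delta_n)\alpha_n$ and $\beta_n=(1-\delta_n)(1-\alpha_n)$, with $\alpha_n\in[0.05,0.9]$ to be chosen. Writing $u_n=(\hat s_n,y_n)$, we have
$$\begin{aligned}s_{n+1}&=(1-\delta_n)\big[\hat s_n+0.4\alpha_n(2y_n-\hat s_n)\big],\\ y_{n+1}&=\delta_n+(1-\delta_n)\big[0.8\alpha_n\hat s_n+(1-1.6\alpha_n)y_n\big].\end{aligned}\tag{5.1}$$

**Ordinary steps.** If $s_n\ge0$, then $0\le\hat s_n\le s_n$ and $r_{n+1}\ge r_n$. Indeed, if $s_n\le\kappa r_n$, the first coordinates of $z_n$ and $u_n$ vanish, so $p_n=0$. Otherwise $a_n\ge\kappa r_n$ and $p_n\le\kappa_1^2r_n$, so the quotient in (3.2) is at least $r_n$.

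Call a step *ordinary* if $\alpha_n=0.1$. Ordinary steps preserve the open positive quadrant. There they satisfy
$$y_{n+1}\ge\delta_n+0.8y_n\qquad\text{if }\delta_n\le0.01.\tag{5.2}$$

**A maneuver that reduces the step.** Suppose that $\delta_i\le0.01$ for $i\ge n$, and that
$$0<s_n\le\kappa r_n,\qquad3\delta_n\le y_n\le\kappa r_n.\tag{5.3}$$
Choose $\eta>0$ with
$$\eta\le\tfrac1{10}\min\{\delta_n,\delta_{n+1}\},\qquad\eta^{1-\nu}\le r_n,\qquad\eta^\nu\le\kappa.\tag{5.4}$$
Here $\hat s_n=0$. By (5.1), $y_{n+1}=\delta_n$ for $\alpha_n=5/8$, while $y_{n+1}<-0.3\delta_n$ for $\alpha_n=0.9$. Choose $\alpha_n$ so that $y_{n+1}=-\eta$. Then $0<s_{n+1}\le y_n\le\kappa r_{n+1}$, so $\hat s_{n+1}=0$. An ordinary step gives
$$s_{n+2}=-\zeta,\quad\text{where }\zeta=0.08(1-\delta_{n+1})\eta,\qquad y_{n+2}=\delta_{n+1}-0.84(1-\delta_{n+1})\eta.$$
By (5.4), $-\zeta+r_{n+2}\zeta^\nu\in[0,\kappa r_{n+2}]$. Hence $z_{n+2}$ has first coordinate $0$, and
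$$u_{n+2}=t_{n+2},\qquad a_{n+2}^2=2\zeta^2,\qquad p_{n+2}=\zeta^{1+\nu}.\tag{5.5}$$
One more ordinary step returns the iterate to the open positive quadrant.

**Construction of the weights.** Start in the open positive quadrant, and suppose that a finite run ending there has been built. If its continuation by ordinary steps does not converge to $0$, we have the desired counterexample. Otherwise we extend the run so that it again ends in that quadrant and contains a new iterate whose norm exceeds a fixed positive constant. Repeating this proves the result. It therefore suffices to construct one extension, assuming that the ordinary continuation converges to $0$. Along that continuation the steps are bounded away from zero.

**Example 5.1 (proof of Theorem 4.3(i)).** Let $\nu<\frac12$, $\kappa=1$ and $\kappa_1>0$. In the ordinary continuation, $y_n\ge3\delta_n$ infinitely often, since otherwise (5.2) would force geometric growth of $y_n$. Fix a large $n$ satisfying (5.3).

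We first define a reference trajectory. Start from $t^*_{n+2}=(0,\delta_{n+1})$ and follow (5.1) with $\hat s_i=s_i^*$ and parameters $\alpha_i^*\in(0.05,0.15)$. The subsequent points lie in the open positive quadrant and in the open unit ball. They satisfy
$$\begin{aligned}2y^*_{i+1}-s^*_{i+1}&=2\delta_i+(1-\delta_i)(1-2\alpha^*_i)(2y^*_i-s^*_i)>0,\\ 2s^*_{i+1}+y^*_{i+1}&=\delta_i+(1-\delta_i)(2s^*_i+y^*_i).\end{aligned}$$
By the first line, $s^*_{i+1}$ is a strictly increasing affine function of $\alpha_i^*$. We choose each $\alpha_i^*$ so that $s^*_{i+1}$ is rational. By the second line and (c), there is $m>n+2$ with $2s^*_m+y^*_m>\frac12$.

Now perform the maneuver at $n$, and let $\eta\downarrow0$ with $n,m$ fixed. By (5.5), $u_{n+2}\to t^*_{n+2}$ and $r_{n+3}=O(\zeta^{1-\nu})\to0$.

Suppose inductively that $u_i\to t_i^*$ and $r:=r_{i+1}\to0$. By (5.1) we can choose $\alpha_i\to\alpha_i^*$ so that $s_{i+1}=s^*_{i+1}$ exactly. This number is some $q_l$ independent of $\eta$. Then $t_{i+1}$ and $u_{i+1}$ tend to $t^*_{i+1}$. For small $r$, the first coordinate of $z_{i+1}$ is $q_l-r(\kappa+g(q_l))>0$. Therefore
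$$b_{i+1}\ge\kappa_12^{-l}q_l(\kappa r)^\nu,\qquad p_{i+1}=rb_{i+1}^2,\qquad a_{i+1}^2=O(r^2).$$
By (3.2), $r_{i+2}=O(r^{1-2\nu})\to0$, which completes the induction.

For small $\eta$, the point $t_m$ lies in the open positive quadrant and satisfies $2s_m+y_m>\frac12$. This is the required extension. □

**Example 5.2 (proof of Theorem 4.3(ii)).** Let $N=\sup|1/\delta_{i+1}-1/\delta_i|$. Then $|\delta_i/\delta_{i+1}-1|\le N\delta_i\to0$. Since (e) fails, there are $\Lambda>0$, $\gamma\in(0,1)$ and intervals $I_j=[n_j,m_j]$ with $n_j\to\infty$ such that
$$\gamma\le\sum_{i\in I_j}\delta_i\le2,\qquad\sum_{i\in I_j}\Big(\sum_{l=n_j}^{i-1}\tau_l\Big)^2\le\Lambda.$$
On $I_j$ we have $\delta_{n_j}\le e^{2N}\delta_i$. Consequently
$$r_{n_j}^2\le\delta_{n_j}\quad\Longrightarrow\quad\sum_{i\in I_j}r_i^2\le\Lambda':=4e^{2N}+2\Lambda.\tag{5.6}$$
Take $\nu=\frac12$ and $\kappa_1=0$. Choose $\kappa$ so small that
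$$2\kappa^2\bar r^2\le\chi,\qquad\kappa^2\Lambda'+5\kappa\sqrt{\Lambda'}\,(1+\kappa\sqrt{\Lambda'})\le\gamma/4.\tag{5.7}$$

Add a second planar component $x=(x',x'')$, starting at $0$. On it, let $G$ act as $\kappa J$, where $J$ is the rotation through $\pi/2$. Let $M$ act on it as $\operatorname{diag}(1,-1)$, and let $h$ take the value $(1,0)$. Again $\Omega=\{0\}$.

The $x$-component of $u_i$ is $(1-\kappa^2r_i^2)x_i-\kappa r_iJx_i$. Hence
$$\|x_{i+1}\|\le\delta_i+(1-\delta_i)\big(1-\tfrac12\kappa^2r_i^2\big)^{1/2}\|x_i\|,\tag{5.8}$$
and in particular $\|x_i\|\le1$. This component adds terms $\tilde a_i^2$ and $\tilde p_i$ to $a_i^2$ and $p_i$, where
$$\tilde a_i^2\le2\kappa^2r_i^2\|x_i\|^2,\qquad0\le2\bar r\tilde p_i\le\chi\tilde a_i^2.$$
Thus $r_{i+1}=r_i+\tau_i$ whenever $s_i\ge0$. After a maneuver at $n$, the values (5.5) for the first component give
$$\chi\sqrt\zeta\le r_{n+3}\le(\chi+\rho_{n+2})\frac{\tilde a_{n+2}^2+2\zeta^2}{2\zeta^{3/2}}.\tag{5.9}$$

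In the ordinary continuation, (5.8) and $\delta_{i+1}/\delta_i\to1$ give $\|x_i\|=O(\delta_i)$. By (5.2), condition (5.3) holds at all large indices.

Put $n=n_j-13$ with $j$ large, and perform the maneuver at $n$ with $\eta=\delta_n/20$. Denote its value of $\zeta$ by $\zeta_1$. Then (5.9) gives $\chi\sqrt{\zeta_1}\le r_{n+3}=O(\sqrt{\delta_n})$.

Continue with ordinary steps up to the index $n+10$. There the iterate is $O(\delta_n)$, the step is at least $\chi\sqrt{\zeta_1}$, and $y_{n+10}\ge3\delta_{n+10}$ by (5.2). For large $j$ we may therefore perform a second maneuver at $n+10$, with $\eta=\chi^2\zeta_1$. Its value $\zeta_2$ is of order $\delta_n$ and is smaller than $\delta_n/20$.

As $j\to\infty$, we have $r_{n+12}\le r_{n+3}+\sum_{i\ge n}\tau_i\to0$. Hence $\tilde a_{n+12}^2=o(\delta_n^2)$, and (5.9) gives $r_{n_j}^2\le\delta_{n_j}$ for large $j$.

Use ordinary steps on $I_j$. There $|x''_{i+1}|\le0.8(|x''_i|+\kappa r_i)$, so (5.6) and Minkowski's inequality give
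$$\Big(\sum_{i\in I_j}|x_i''|^2\Big)^{1/2}\le5(1+\kappa\sqrt{\Lambda'}).$$
Moreover,
$$x'_{i+1}-x'_i\ge\delta_i(1-x_i')-\kappa^2r_i^2-\kappa r_i|x_i''|.$$
Suppose that $|x_i'|\le\gamma/10$ throughout $[n_j,m_j+1]$. Summing the last inequality and using the Cauchy–Schwarz inequality and (5.7) would give $\gamma/5\ge0.9\gamma-\gamma/4$, which is false. So some new iterate has norm greater than $\gamma/10$, as required. □

**Example 5.3 (with Step 3 unchanged, (C3) cannot be omitted).** Identify $H=\mathbb R^2$ with $\mathbb C$. Choose $0<\beta<c\le\chi/\bar r$ with $c-\beta<r_1^2c^3$, and put
$$T(x,y)=\langle\mathrm i\beta x,y-x\rangle,\qquad\psi=0,\qquad Gx=-\mathrm icx,\qquad M=I,\qquad h=0.$$
Then (C1), (C2) and (C4) hold, and $\Omega=\{0\}$. Since $2p_n\le ca_n^2$, both algorithms have $\mathcal E=\emptyset$ and $r_{n+1}=r_n+\tau_n$. With $r=r_n$,
$$u_n=\frac{1-r^2c^2+\mathrm ir(\beta+c)}{(1+\mathrm ir\beta)^2}\,t_n.$$
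The squared modulus of the numerator exceeds that of the denominator by
$$r^2(c-\beta)\big[r^2(c+\beta)(c^2+\beta^2)-(c-\beta)\big].$$
This quantity is bounded away from zero for $r\in[r_1,\bar r]$. Since $t_{n+1}=(1-\delta_n)u_n$ and $\delta_n\to0$, we obtain $\|t_n\|\to\infty$ whenever $t_1\ne0$.
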